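# THE STRONG CONVERSE UNDER MAXIMUM ERROR: A THRESHOLD AT ONE HALF FOR MULTIPLE ACCESS, WITH CONSEQUENCES FOR NOISY GROUP TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether tolerating a large maximum error probability $\varepsilon$ enlarges the capacity region of a multi-user channel with deterministic encoders. For every memoryless single-hop network with finite inputs, arbitrary outputs and no feedback, we prove that the region is the same for all $0<\varepsilon<1/2$, although the region itself is unknown. The value one half is exact: we construct a two-sender multiple-access channel whose region jumps at $\varepsilon=1/2$. The region is the same for all $0<\varepsilon<1$ for the Gaussian multiple-access channel, and for finite-input multiple-access channels in which distinct inputs have distinct output laws.

We also treat group testing with a fixed matrix, a fixed bound $K$ on the number of defectives, and $N\to\infty$ items. Under dilution noise, the number of tests has order $K\log N$, with the same leading constant for all $\varepsilon<1/2$. Under additive noise, it falls by a factor of order at least $K/\log K$ as $\varepsilon$ approaches one.

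***Index Terms*— Strong converse, Maximum error probability, Multiple-access channel, Noisy group testing, Blowing-up lemma**

## 1. INTRODUCTION

Noisy group testing is a multiple-access problem. Each defective item transmits its pattern of pool memberships, and the outcomes are a noisy function of these patterns. Tan and Atia [1] used the blowing-up lemma to strengthen the lower bound of [2] so that it applies at every error probability below one. The question behind their work is whether accepting frequent errors can ever save measurements.

Their main criterion is the maximum error over defective sets, with the probability averaged over a random testing matrix. We fix the matrix, so that one design must serve every defective set. In channel coding this is the classical maximum-error criterion with deterministic encoders. The difficulty is that the optimal rate is then unknown, so there is no formula for a converse to match.

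**Related Work:** Dueck [3] showed in 1978 that the capacity region of a multiple-access channel (MAC) can be smaller under maximum error than under average error. The average-error strong converse is due to Dueck [4] and Ahlswede [5]. Gaussian versions appear in [6, 7], and a second-order version in [8]. These theorems apply to maximum error too, but only exclude rates outside the larger, average-error region. As Kosut notes [8], the known maximum-error bounds therefore leave a constant gap for many channels. To our knowledge, whether the maximum-error region has a strong converse was open. Strong converses are related to edge removal in [9], and the effect of one bit of cooperation on maximum error is studied in [10].

The closest precedent for our approach is the theorem of Ahlswede and Dueck [11] that a bad single-user code contains a good subcode of almost the same rate. We also use blowing-up [12], its smooth form due to Liu, van Handel and Verdú [13], and concatenation [14]. Decoding to a list and then comparing candidates is familiar from arbitrarily varying channels [15]. Short lists and large distance are combined, by a different method, in [16].

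**Main Contributions:** We convert any code with maximum error below $1/2$ into codes with vanishing maximum error, losing $O(T^{-1/2})$ in rate, where $T$ is the original length. This holds for all finite-input single-hop networks without feedback, including those with continuous observations. On a MAC it works at every error level below one, provided different message tuples have different output laws. We show by example that this proviso cannot be dropped at $\varepsilon=1/2$. The method also separates the dilution and additive models of [2] when $K$ is fixed.

**Paper Outline:** Section 2 gives the definitions and two concentration lemmas. Section 3 states the results, which are proved in Section 4. Section 5 treats Gaussian channels and jumps beyond one half. Section 6 lists what remains open.

## 2. PROBLEM SETUP AND BLOWING-UP LEMMAS

Logarithms are natural, $h$ is the binary entropy, $d_{\rm H}$ is Hamming distance, and $a^+=\max(a,0)$. Throughout, $0<\varepsilon<1$.

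### 2.1. Networks and Maximum Error

A *single-hop network* carries messages $m_i\in[M_i]$, $i\in[K]$, from finitely many senders to finitely many receivers. Each sender knows a fixed subset of the messages and maps them deterministically to $T$ input letters. Each receiver demands a fixed subset of the messages.

Let $\mathcal X$ be the finite set of joint input letters, and put $\alpha=|\mathcal X|$. Given inputs $x_1,\dots,x_T\in\mathcal X$, a receiver observes independent $Y_t\sim W(\cdot|x_t)$. The channel $W$ may depend on the receiver, and its output space is arbitrary. There is no feedback or relaying.

The network is a *MAC* if sender $i$ knows only $m_i$ and a single receiver demands everything. A MAC is *injective* if the laws $W(\cdot|x)$, $x\in\mathcal X$, are pairwise distinct.

The *maximum error* of a code is the largest, over message tuples, of the probability that some receiver errs. Let $\mathcal C(\varepsilon)$ be the closure of the set of $R\in[0,\infty)^K$ such that, for all large $T$, some code has maximum error at most $\varepsilon$ and $\log M_i\ge TR_i$ for every $i$. The *maximum-error capacity region* is $\mathcal C=\bigcap_{\varepsilon>0}\mathcal C(\varepsilon)$.

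### 2.2. Group Testing with a Fixed Matrix

There are $N$ items, of which at most $K$ are defective. A design is a fixed collection of $T$ pools. A pool containing $k$ defectives tests positive with probability $p_k$, independently of the other pools. For $0<\rho<1$, the two models of [2] are

- *dilution:* $p_k=1-\rho^k$;
- *additive:* $p_0=\rho$, and $p_k=1$ for $k\ge1$.

Let $T^*(N,K,\varepsilon)$ be the least $T$ for which some design and deterministic decoder have error at most $\varepsilon$ for every defective set. With $K$ fixed, define
$$\tau(\varepsilon)=\limsup_{N\to\infty}\frac{T^*(N,K,\varepsilon)}{\log N}.$$
The decoder must be able to output every set, so $2^T\ge\binom NK$ and $\tau(\varepsilon)\ge K/\log2$.

### 2.3. Two Forms of Blowing-Up

**Lemma 1 (Blowing-Up).** *Let $Y$ have $T$ independent coordinates in finite sets. If $\Pr[Y\in A]\ge e^{-\delta^2T/8}$, then $\Pr[d_{\rm H}(Y,A)>\delta T]\le e^{-\delta^2T}$.*

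*Proof.* By McDiarmid's inequality [17], a function that changes by at most $c$ in each coordinate exceeds its mean by $a$ with probability at most $\exp(-2a^2/(Tc^2))$. Applying this to $-d_{\rm H}(Y,A)$ gives $\mathbb E\,d_{\rm H}(Y,A)\le\delta T/4$. Now apply it to $d_{\rm H}(Y,A)$ with $a=3\delta T/4$. □

The second form is a case of reverse hypercontractivity [18, 13]. We include a proof.

**Lemma 2 (Smooth Blowing-Up).** *Let $P=P_1\otimes\dots\otimes P_T$ and $0<\theta\le1$. Let $U=U_1\otimes\dots\otimes U_T$, where $U_tf=(1-\theta)f+\theta\int f\,dP_t$. For every bounded measurable $f\ge0$,*
$$\mathbb E_P\log Uf\ \ge\ \theta^{-1}\log\mathbb E_Pf^\theta. \tag{1}$$

*Proof.* By monotone convergence we may assume that $f$ is bounded away from zero.

For $T=1$, normalize $\mathbb Ef=1$ and put $w=(1-\theta)f+\theta$. As functions of the value of $f$, both
$$F=f^\theta-1-\theta(f-1)\quad\text{and}\quad G=\theta(\log w-w+1)$$
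vanish at $f=1$, together with their first derivatives. Since $w\ge f^{1-\theta}$ and $w\ge(1-\theta)f$,
$$F''=-\theta(1-\theta)f^{\theta-2}\le-\theta(1-\theta)^2w^{-2}=G''.$$
Thus $F\le G$. Taking expectations gives $\mathbb Ef^\theta\le1+\theta\,\mathbb E\log w\le e^{\theta\,\mathbb E\log w}$.

For $T>1$, write $U=U_1\otimes U'$, and let $\mathbb E_1,\mathbb E'$ be the corresponding expectations. Then
$$\theta\,\mathbb E\log Uf\ \ge\ \mathbb E'\log\mathbb E_1(U'f)^\theta\ \ge\ \log\mathbb E_1e^{\theta\,\mathbb E'\log U'f}\ \ge\ \log\mathbb Ef^\theta .$$
The three steps use the case $T=1$, the convexity of $g\mapsto\log\mathbb E_1e^g$, and induction. □

## 3. MAIN RESULTS

Put
$$\ell=\log\frac1{1-\varepsilon},\qquad \Gamma=2\sqrt{\alpha T\ell}+2\ell+2 .$$

**Theorem 3 (Strong Converse below One Half).** *In any single-hop network with finite inputs, every code of length $T$ with maximum error at most $\varepsilon<1/2$ satisfies*
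$$\left(\frac{(\log M_i-\Gamma)^+}{T}\right)_{i\in[K]}\in\ \mathcal C. \tag{2}$$
*In particular, $\mathcal C(\varepsilon)=\mathcal C$ for all $\varepsilon<1/2$.*

**Theorem 4 (Full Strong Converse).** *For an injective MAC with finite inputs, (2) holds for every $\varepsilon<1$, so $\mathcal C(\varepsilon)=\mathcal C$. Moreover, for each rate tuple $R\notin\mathcal C$ there is $c>0$ such that, for all large $T$, every code with rates at least $R$ decodes some message tuple correctly with probability at most $e^{-cT}$.*

**Theorem 5 (Failure at One Half).** *For every $G>0$ there are a two-sender MAC with finite alphabets and a point $(R_1,R_2)\in\mathcal C(1/2)$ with $R_1>G$, such that every $(R_1',R_2)\in\mathcal C$ has $R_1'\le R_1-G$.*

*Remark:* By Theorems 3 and 5, the identity $\mathcal C(\varepsilon)=\mathcal C$ holds for all discrete memoryless MACs if and only if $\varepsilon<1/2$.

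The exceptions are rare. For fixed finite alphabets with at least two output letters, the non-injective channels lie in finitely many proper affine subspaces. Theorem 4 therefore covers almost every MAC. The bound (2) is non-asymptotic, and it refers to the true maximum-error region rather than to an outer bound.

**Theorem 6 (Group Testing).** *Fix $K$. Below, $c>0$ is an absolute constant and $c_\rho$ depends only on $\rho$.*

*(a) If $p_0,\dots,p_K$ are distinct, then $\tau$ is constant on $(0,1/2)$. Moreover, for all $\varepsilon,\varepsilon'\in(0,1)$,*
$$\tau(\varepsilon')\ \le\ \tau(\varepsilon)+\frac{4K}{\log(2K+1)}\ \le\ \left(1+\frac{4\log 2}{\log(2K+1)}\right)\tau(\varepsilon). \tag{3}$$

*(b) In the dilution model, part (a) applies, and $\tau(\varepsilon)\le c_\rho K$ for every $\varepsilon$.*

*(c) In the additive model with $K\ge3$, we have $\tau(\varepsilon)\ge cK^2/\log K$ for $\varepsilon<1/2$. However, $\tau(\varepsilon)\le c_\rho K$ once $\varepsilon$ is close enough to one, depending on $K$ and $\rho$.*

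*Remark:* Part (c) does not contradict [1], where the error is averaged over the matrix. The lower bound in (c) also holds without noise. Hence, for large $K$, dilution noise *reduces* the number of tests that a fixed design needs, because it makes the outcomes depend on the counts. These statements let $N\to\infty$ with $K$ fixed, and our proof of (b) needs $N$ very large in terms of $K$.

## 4. PROOFS OF MAIN RESULTS

Blowing-up leaves a receiver with little uncertainty about the messages. An outer code reduces that uncertainty to a list of bounded size. We then compare the candidates on observations that were not used to form the list. Since the list is bounded, an arbitrarily weak comparison suffices.

### 4.1. Selecting from a Short List

**Lemma 7.** *Consider finitely many hypotheses, and observations divided into $J$ independent parts. Suppose the following.*

- *For each $j$, $\mathcal L_j$ is a list of at most $L$ hypotheses that does not depend on part $j$.*
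- *Each unordered pair $\{u,u'\}$ has a comparison that depends only on one predetermined part $j(u,u')$ and declares at most one winner.*
- *The true hypothesis $u$ wins each of its comparisons with probability at least $1-\delta$.*

*Output the member of $\bigcap_j\mathcal L_j$ that beats all other members, if there is one. The error probability is at most $\Pr[u\notin\bigcap_j\mathcal L_j]+JL\delta$.*

*Proof.* At most one member can beat all the others. If $u$ is in every list, an error requires some $u'\in\mathcal L_{j(u,u')}$ that $u$ does not beat. For fixed $u'$, these two events are independent. Their total probability is therefore at most
$$\delta\sum_{u'\ne u}\Pr[u'\in\mathcal L_{j(u,u')}]\le\delta\sum_j\mathbb E|\mathcal L_j|\le JL\delta.\qquad\square$$

### 4.2. Turning a Bad Code into a Good One

Write $\mathbb E_m$ for expectation under the message tuple $m$, and $Y$ for a receiver's entire output block.

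**Proposition 8.** *Fix encoders of length $T$ and numbers $\Delta\ge0$, $\beta>0$. Suppose that each receiver has the following.*

*(i) Scores: for each demanded index $i$, a probability distribution $s_i(\cdot|y)$ on $[M_i]$ with $\mathbb E_m[-\log s_i(m_i|Y)]\le\Delta$ for every $m$.*

*(ii) Comparisons: for all distinct values $u,u'$ of its demanded tuple, a function $\phi_{u,u'}=-\phi_{u',u}$ with values in $[-1,1]$, such that $\mathbb E_m\phi_{u,u'}(Y)\ge\beta$ whenever the demanded part of $m$ is $u$.*

*Then $\big((\log M_i-\Delta-2)^+/T\big)_i\in\mathcal C$.*

The rate loss does not depend on $\beta$.

*Proof.* Define integer costs
$$\lambda_i(a|y)=\left\lceil-\log\frac{s_i(a|y)+1/M_i}{2}\right\rceil .$$
They lie in $\{0,\dots,B\}$, where $B=\max_i\lceil\log 2M_i\rceil$. With $D=\Delta+2$, they satisfy
$$\sum_ae^{-\lambda_i(a|y)}\le1,\qquad \mathbb E_m\lambda_i(m_i|Y)\le D. \tag{4}$$
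Fix $\eta>0$. Choose $\gamma\in(0,1/2)$ with $h(\gamma)+\gamma\log M_i\le D$ for all $i$. We use the given encoders $r$ times and let $r\to\infty$ with everything else fixed.

*Step 1: outer codes.* Fix $i$ and write $M=M_i$. If $\log M\le D+2\eta$, use a single outer codeword. Otherwise, let $\mathcal F$ consist of the Hamming balls of radius $\gamma r$ in $[M]^r$, together with all sets
$$\Big\{c\in[M]^r:\ \sum_{t=1}^r\lambda^{(t)}(c_t)\le r(D+\eta)\Big\}, \tag{5}$$
where each $\lambda^{(t)}:[M]\to\{0,\dots,B\}$ satisfies $\sum_ae^{-\lambda^{(t)}(a)}\le1$. Every member of $\mathcal F$ has size at most $e^{r(D+\eta)}$, and $|\mathcal F|\le M^r+(B+1)^{Mr}$.

Draw $\lfloor M^re^{-r(D+2\eta)}\rfloor$ independent uniform words. A given member of $\mathcal F$ contains at least $L$ draws with probability at most $e^{-\eta rL}$. For a large constant $L$, independent of $r$ and $i$, there is thus an outcome in which every member contains fewer than $L$ draws.

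Repeatedly keep one draw and discard the others within distance $\gamma r$ of it. At least a fraction $1/L$ is kept. The resulting code $C_i$ has minimum distance greater than $\gamma r$, meets each set (5) in at most $L$ words, and satisfies
$$\log|C_i|\ge r(\log M_i-D-2\eta)-O(1). \tag{6}$$
The new $i$th message is a word $c_i\in C_i$. In block $t$, the senders apply the original encoders to the symbols $c_{i,t}$ that they know.

*Step 2: lists.* Fix a receiver, with output blocks $Y^{(1)},\dots,Y^{(r)}$. Fix an integer $J\ge2B/\eta$, take $r$ divisible by $J$, and split $[r]$ into equal parts $I_1,\dots,I_J$. Let $\mathcal L_j$ consist of the tuples of demanded outer codewords with
$$\sum_{t\notin I_j}\lambda_i(c_{i,t}|Y^{(t)})\le r(D+\eta/2)\quad\text{for every demanded }i.$$
The omitted blocks contribute at most $Br/J\le r\eta/2$. Each listed $c_i$ therefore lies in the set (5) determined by the outputs, and so $|\mathcal L_j|\le L^K$. By (4) and Hoeffding's inequality, the true tuple is in every list except with probability at most $Ke^{-r\eta^2/(2B^2)}$.

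*Step 3: comparisons.* View two distinct tuples of demanded codewords as sequences $(u_t)$ and $(u'_t)$. They differ in more than $\gamma r$ blocks. Take the first part $I_j$ containing at least $\gamma r/J$ of these blocks, and decide by the sign of
$$\sum_{t\in I_j:\ u_t\ne u_t'}\phi_{u_t,u'_t}(Y^{(t)}).$$
By (ii) and Hoeffding's inequality, the true tuple fails to win with probability at most $e^{-\beta^2\gamma r/(2J)}$, whatever the undemanded messages are.

Lemma 7 and a union bound over receivers show that the error tends to zero uniformly over all message tuples. Intermediate lengths are reached by padding. Letting $\eta\to0$ in (6) completes the proof. □

### 4.3. The Converse Theorems

We first build the scores, following the smoothing method of [13]. Consider any code with maximum error at most $\varepsilon<1$, and let $g_i$ be a receiver's estimate of $m_i$. Define
$$\Lambda f=(1-\theta)f+\theta\sum_{x\in\mathcal X}\int f\,dW(\cdot|x),\qquad s_i(a|y)=\frac{\Lambda^{\otimes T}\mathbf 1\{g_i=a\}(y)}{(1+(\alpha-1)\theta)^T}.$$
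The scores sum to one over $a$, and they do not depend on the transmitted tuple.

For any tuple $m$, the kernel $\Lambda^{\otimes T}$ dominates the kernel $U$ of Lemma 2 for the output law of $m$. Applying (1) to $f=\mathbf 1\{g_i=m_i\}$ gives
$$\mathbb E_m[-\log s_i(m_i|Y)]\le\ell/\theta+\alpha T\theta .$$
With $\theta=\min\{1,\sqrt{\ell/(\alpha T)}\}$, condition (i) holds with
$$\Delta=2\sqrt{\alpha T\ell}+\ell. \tag{7}$$

*Proof of Theorem 3.* Let $g$ be a receiver's estimate of its demanded tuple, and put $\phi_{u,u'}=\mathbf 1\{g=u\}-\mathbf 1\{g=u'\}$. Condition (ii) holds with $\beta=1-2\varepsilon>0$. Proposition 8 and (7) give (2). Since $\Gamma/T\to0$ and $\mathcal C$ is closed, $\mathcal C(\varepsilon)=\mathcal C$. □

*Proof of Theorem 4.* Suppose that $k$ messages of one sender share a codeword. Fixing the other messages gives $k$ disjoint decoding sets, each with probability at least $1-\varepsilon$ under the same law. Hence $k\le e^\ell$. Keep one message for each distinct codeword, which lowers each $\log M_i$ by at most $\ell$.

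By injectivity, distinct tuples $u,u'$ now have distinct output laws $P,P'$. For each unordered pair, choose an event $E$ with $P(E)>P'(E)$, and set
$$\phi_{u,u'}=-\phi_{u',u}=\mathbf 1_E-\tfrac12\big(P(E)+P'(E)\big). \tag{8}$$
There are finitely many pairs, so (ii) holds for some $\beta>0$. Proposition 8 and (7) give (2).

If $R\notin\mathcal C$, then $((R_i-\kappa)^+)_i\notin\mathcal C$ for some $\kappa>0$. For a code with rates at least $R$, (2) then forces $\Gamma>\kappa T$. Therefore $\ell\ge cT$ for some $c>0$ and all large $T$. □

### 4.4. The Counterexample

*Proof of Theorem 5.* Let $q$ be large, and put $b=\lceil800\log q\rceil$. Sender 1 inputs a vector $z\in[q]^b$. Sender 2 inputs a pointer $j\in[b]$ and a value $v\in[q]$. The output is
$$\big(j,\ (z_k)_{k\ne j},\ \{z_j,v\},\ \xi\big),$$
where $\{z_j,v\}$ is an unordered pair and $\xi$ is an independent fair coin. Call the output without $\xi$ the *clean output*. Put
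$$R_1=b\log q-\tfrac12\log(3bq),\qquad R_2=\log(bq).$$

*Achievability at $\varepsilon=1/2$.* Sender 2 uses every input word. Call three distinct words of sender 1 *bad* if, at each time, their letters take at most two values and these values differ in at most one entry. Given one of the three letters, there are $1+3b(q-1)\le3bq$ choices for the other two. So there are at most $q^{bT}(3bq)^T/6$ bad triples.

Keep each word with probability $(3bq)^{-T/2}$, and then delete one word from each surviving bad triple. For some outcome, at least $\frac56e^{TR_1}$ words remain.

Any clean output is consistent with at most two remaining words, and each of these determines the word of sender 2. The receiver chooses between them using the first coin. Thus $(R_1,R_2)\in\mathcal C(1/2)$.

*Converse below $1/2$.* Put $\delta=1/10$ and fix $0<\eta<\min\{b^{-2},\delta^2/16\}$. Consider codebooks $A,B$ with maximum error below $1/2$ and $|B|\ge(bq)^Te^{-\eta T}$. Distinct message pairs must have distinct clean outputs. We show that, for large $T$,
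$$|A|\le2\,e^{Th(\delta)}q^{(b-1+2\delta)T}. \tag{9}$$
We may assume that $|A|\ge q^{(b-1)T}$.

*Step 1: choosing the pointers.* For $\mathbf j\in[b]^T$, let $B_{\mathbf j}=\{v\in[q]^T:(\mathbf j,v)\in B\}$. Call $\mathbf j$ *popular* if $|B_{\mathbf j}|\ge\frac12e^{-\eta T}q^T$. At least a fraction $\frac12e^{-\eta T}$ of all pointer sequences are popular.

Let $Z$ be uniform on $A$, and let $Z_{\mathbf j}\in[q]^T$ be its sequence of pointed entries. The divergence of its law from the uniform law is
$$D(\mathbf j)=T\log q-H(Z_{\mathbf j}).$$
Adding a common constant modulo $b$ to all pointers gives $b$ sequences that together cover every entry of $Z$. By subadditivity of entropy, their divergences sum to at most $bT\log q-\log|A|\le T\log q$. Hence the mean of $D(\mathbf j)$ over uniform $\mathbf j$ is at most $(T/b)\log q$.

Changing one pointer changes $D$ by at most $\log q$. By McDiarmid's inequality, $D(\mathbf j)>2(T/b)\log q$ for at most a fraction $e^{-2T/b^2}$ of the sequences. For large $T$, this is less than the popular fraction. So we can fix a popular $\mathbf j$ with
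$$D(\mathbf j)\le2(T/b)\log q\le\delta^2T/4 .$$

*Step 2: blowing up.* Let $E$ be the set of words farther than $\delta T$ from $B_{\mathbf j}$. By Lemma 1, its uniform measure is at most $e^{-\delta^2T}$. Data processing for divergence gives
$$\Pr[Z_{\mathbf j}\in E]\le\frac{D(\mathbf j)+\log2}{\delta^2T}\le\frac12 .$$
Thus, for at least half of the words $z\in A$, we can choose $v(z)\in B_{\mathbf j}$ within distance $\delta T$ of $z_{\mathbf j}$.

Classify these words by the set $S$ on which $z_{\mathbf j}$ and $v(z)$ differ, together with the values of both on $S$. There are at most $e^{Th(\delta)}q^{2\delta T}$ classes.

*Step 3: an exact collision.* Suppose that distinct words $z,z'$ in one class agree on all unpointed entries. Compare the input pairs
$$\big(z,(\mathbf j,v(z'))\big)\quad\text{and}\quad\big(z',(\mathbf j,v(z))\big).$$
At times in $S$, their letters are identical. At any other time $t$, both produce the unordered pair $\{z_{t,j_t},z'_{t,j_t}\}$. Their clean outputs coincide, which is a contradiction. Each class therefore has at most $q^{(b-1)T}$ words, and (9) follows.

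Consequently, $(R_1',R_2)\in\mathcal C$ implies $R_1'\le(b-0.8)\log q+\log2$. Hence
$$R_1-R_1'\ge0.3\log q-\tfrac12\log(3b)-\log2,$$
which tends to infinity with $q$. □

### 4.5. Group Testing

Concatenation is not available here, since all defectives draw their patterns from one codebook. We use random thinning and a few extra tests instead. The *count vector* of a set of items records how many of them lie in each pool.

*Proof of Theorem 6(a).* Suppose that for some $\varepsilon<1$ and all large $N$ there is a design with

- $T\le\tau_0\log N$ tests,
- a decoder $g$ of maximum error at most $\varepsilon$, and
- distinct count vectors for distinct sets of size at most $K$.

We claim that $\tau(\varepsilon')\le\tau_0$ for every $\varepsilon'>0$.

*Thinning.* Fix a small $\gamma>0$, and put $\kappa=h(2\gamma)+\gamma$ and $L=\lceil1/\gamma\rceil$. We take $\gamma<1/4$ small enough that $\tau_0\kappa<1$.

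For $y\in\{0,1\}^T$, let $I(y)$ be the union of the sets $g(y')$ over all $y'$ within distance $2\gamma T$ of $y$. Then $|I(y)|\le Ke^{Th(2\gamma)}$. Keep each item independently with probability $e^{-\kappa T}/K$. The probability that some $I(y)$ retains at least $L$ items is at most $2^Te^{-\gamma TL}\to0$. We may therefore keep at least $N^{1-\tau_0\kappa}/(2K)$ items, with fewer than $L$ in every $I(y)$.

*Extra tests.* Put $d=\lceil\log T\rceil$. For an item with pattern $x\in\{0,1\}^T$, write each integer $\sum_tt^ax_t$, $0\le a<d$, in binary. For each $a$ and each digit position, add a pool containing the items whose digit is one, and repeat that pool $d$ times. This adds $O(\log^4T)$ tests.

The counts in the new pools determine the sums $\sum_tt^ak_t$, where $(k_t)$ is the original count vector. If two original count vectors differ in between $1$ and $d$ places, one of these sums differs, by the Vandermonde determinant. Hence any two distinct sets have different counts either in at least $d$ original tests or in at least $d$ new tests.

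*Decoding.* Split the original tests into $J=\lceil2/\gamma\rceil$ parts of size at most $\gamma T$. The new tests form one further part. Let $\mathcal L_j$ consist of the sets of retained items that equal $g(y')$ for some $y'$ differing from the observed outcome in at most $\gamma T$ original tests outside part $j$.

Every such set is contained in $I(y)$, where $y$ is the observed outcome of the original tests. Thus $|\mathcal L_j|\le2^L$. By Lemma 1, the true set is in every list with probability at least $1-e^{-\gamma^2T}$, for large $T$.

For any two sets, some part contains at least $d/J$ tests in which their counts $k_t,k'_t$ differ. Compare the sets by the sign of the sum, over these tests, of
$$\operatorname{sign}(p_{k_t}-p_{k'_t})\Big(Y_t-\frac{p_{k_t}+p_{k'_t}}2\Big).$$
With $\beta=\frac12\min_{k\ne k'}|p_k-p_{k'}|>0$, the true set fails to win with probability at most $e^{-\beta^2d/(2J)}\to0$.

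By Lemma 7, the maximum error tends to zero. Hence $\tau(\varepsilon')\le\tau_0/(1-\tau_0\kappa)$, and letting $\gamma\to0$ proves the claim.

*Obtaining distinct counts.* If $\varepsilon<1/2$, the count vectors are automatically distinct. So $\tau$ is constant on $(0,1/2)$.

For general $\varepsilon$, append $T'=\lceil4K\log(4N)/\log(2K+1)\rceil$ uniformly random pools, which $g$ ignores. Two sets differing in $s$ items have equal counts in such a pool with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le(s+1)^{-1/2}$. There are at most $(2N)^s$ signed differences of size $s$. Since $s/\log(s+1)$ is increasing,
$$\sum_{s=1}^{2K}(2N)^s(s+1)^{-T'/2}\le\sum_{s=1}^{2K}2^{-s}<1 .$$
Some choice of the pools therefore separates all count vectors. This gives the first inequality in (3). The second follows from $\tau(\varepsilon)\ge K/\log2$. □

*Proof of Theorem 6(b) and (c).* We use a standard list design; compare [19, 20]. Put
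$$\sigma=\frac{1-\rho}3,\qquad Q=\Big\lceil\frac K\sigma\Big\rceil,\qquad r=\Big\lceil\frac{\log N}{\sigma^2}\Big\rceil,\qquad L=\Big\lceil\frac Q{\sigma^2}\Big\rceil .$$
Take $r$ groups of $Q$ pools, and place each item in one uniformly random pool of each group.

Set $a=\sigma$ for dilution noise and $a=1-\sigma$ for additive noise. Call an item a *candidate* if at least $(a+\sigma)r$ of its pools are positive. At most $Kr\le\sigma rQ$ pools contain a defective. So, in both models, with probability tending to one, at most $arQ$ pools are positive and every defective is a candidate. This holds uniformly over such designs and over defective sets.

Fix an outcome with at most $arQ$ positive pools. By Hoeffding's inequality, a randomly placed item is a candidate with probability at most $e^{-2\sigma^2r}$. The probability of at least $L$ candidates is thus at most $(Ne^{-2\sigma^2r})^L\le e^{-rQ}$. There are only $2^{rQ}$ outcomes, so some design has fewer than $L$ candidates for every such outcome.

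Add $L$ pools, empty for additive noise and full for dilution noise. Declare the $i$th candidate defective if the $i$th added pool is positive. Each pattern of added outcomes has probability at least $\min\{\rho^K,1-\rho\}^L$. The only exception is the empty set under dilution, which produces no candidates and is decoded correctly.

For large $N$, every set is therefore recovered with probability at least $\frac12\min\{\rho^K,1-\rho\}^L$. Hence $\tau(\varepsilon)\le Q/\sigma^2\le2K/\sigma^3$ in both models when $\varepsilon$ is close enough to one. Under dilution the $p_k$ are distinct, so (3) gives (b).

Finally, consider additive noise with $\varepsilon<1/2$. The pools of an item cannot be covered by those of $K-1$ other items, since two defective sets would then have the same output law. D'yachkov and Rykov [21] proved that, for fixed $s\ge2$ and large $N$, a design in which no item is covered by $s$ others needs at least $c's^2\log N/\log s$ pools, with $c'>0$ absolute. Taking $s=K-1$ proves (c). □

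## 5. GENERALIZATIONS

### 5.1. The Gaussian MAC

Let $Y_t=\sum_ix_{i,t}+Z_t$ with independent standard Gaussian noise. Every codeword of sender $i$ must satisfy $\|x_i\|^2\le TP_i$, where $P_i>0$.

**Theorem 9.** *For this channel, $\mathcal C(\varepsilon)=\mathcal C$ for every $\varepsilon<1$.*

*Proof.* Proposition 8 does not use finiteness of the input alphabet, and concatenation preserves the power constraints. We verify its two conditions.

Take a code with maximum error at most $\varepsilon$. Equality of the summed inputs of two message tuples is a proper linear condition on the codebooks, and success probabilities are continuous in the codewords. A small perturbation within the power constraints therefore makes all sums distinct, while keeping every success probability at least $(1-\varepsilon)/2$.

Put $T'=T+\lceil\sqrt T\rceil$ and $\theta=1-T/T'$. Divide all codewords by $\sqrt{1-\theta}$ and pad them with zeros to length $T'$. The power constraints still hold. The output laws are distinct, so (8) gives condition (ii).

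Let $y$ denote the first $T$ outputs, let $V$ be a standard Gaussian vector, and set
$$s_i(a|y)=\Pr\big[g_i(\sqrt{1-\theta}\,y+\sqrt\theta\,V)=a\big].$$
Borell's inequality [22], as used in [13], states that (1) holds for the standard Gaussian measure with $Uf(z)=\mathbb Ef(\sqrt{1-\theta}\,z+\sqrt\theta\,V)$. Let $\mu$ be the summed input before scaling, and put $f(z)=\mathbf 1\{g_i(\mu+z)=m_i\}$. Then $s_i(m_i|Y)=Uf(Z)$, so condition (i) holds with
$$\Delta=\theta^{-1}\log\frac2{1-\varepsilon}=O(\sqrt T).$$
Since $T'/T\to1$, Proposition 8 completes the proof. □

### 5.2. Jumps beyond One Half

**Theorem 10.** *For every integer $L\ge2$, there are a finite-alphabet MAC with $L+2$ senders and a rate tuple that lies in $\mathcal C(\varepsilon)$ if and only if $\varepsilon\ge1-1/L$.*

*Proof.* Let $q=L+1$. The senders input $x,b_1,\dots,b_L,s\in\mathbb Z_q$. The receiver sees $b_1,\dots,b_L,s$ and an independent uniform element of $[L]$. It also sees $x$, unless $x\in\{s-b_1,\dots,s-b_L\}$, in which case it sees an erasure.

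Give the first sender a perfect hash code, in which any $L+1$ words are pairwise distinct at some coordinate; see [23]. Random words have this property at a given coordinate with probability $q!/q^q>0$. So such codes exist at some rate $R_0>0$, by a union bound. Let the other senders use all words. At most $L$ codewords are consistent with any output, and the first uniform symbol selects among them. Thus $(R_0,\log q,\dots,\log q)\in\mathcal C(1-1/L)$.

Suppose that this tuple lies in $\mathcal C(\varepsilon)$ with $\varepsilon<1-1/L$. Then no $L$ message tuples share an output law. In particular, each codeword is used fewer than $L$ times. For any fixed $\delta>0$ and large $T$, we obtain codebooks $A,B_1,\dots,B_{L+1}$ with $|A|\ge e^{TR_0/2}$, where every $B_k$ has density at least $e^{-\delta^2T/8}$.

Apply Lemma 1 to a uniform word $w$ and its translates, and average over $w$. This gives a $w$ within distance $\delta T$ of some $s\in B_{L+1}$, with the following property. For at least half of the words $x\in A$, and for every $k\le L$, the word $w-x$ is within distance $\delta T$ of some $b_k(x)\in B_k$.

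Let $S(x)$ be the set of coordinates where any of these $L+1$ approximations fails, so that $|S(x)|\le q\delta T$. For small $\delta$, the pair $(S(x),x|_{S(x)})$ takes at most $e^{TR_0/4}$ values. Hence $L$ distinct words $x^{(1)},\dots,x^{(L)}$ share one value.

Let the other senders transmit $b_1(x^{(1)}),\dots,b_L(x^{(L)})$ and $s$. On the common set $S$, the $L$ words agree. Outside $S$, each of them is erased. They have the same output law, which is a contradiction. □

## 6. CONCLUSION

For the MACs considered here, the only obstruction to a maximum-error strong converse is that different message tuples may have exactly the same output law. Error below one half rules this out, and so does injectivity of the channel. From one half onward, such collisions can increase the rate.

Several questions remain open. We do not determine $\mathcal C$ itself. We do not know whether $\mathcal C(\varepsilon)$ can change at points other than $1-1/L$. In group testing, we do not know whether $\tau$ is constant on $(0,1/2)$ under additive noise, and our proofs do not cover $K$ growing with $N$.
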